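\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ezero}{\mathbf{E}_0}
\newcommand{\Ezerof}{\mathbf{E}_0^f}
\newcommand{\Qzero}{\mathbf{Q}_0}
\newcommand{\Pzero}{\mathbf{P}_0}
\newcommand{\LCP}{\mathrm{LCP}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diag}{\operatorname{diag}}

\title[A Short Proof of Stone's Conjecture]{A Short Proof of Stone's Conjecture: Sign Reversal and an Unsigned Minor Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Stone conjectured in 1981 that a fully semimonotone $\Qzero$-matrix has no negative principal minor. Cao showed that in a counterexample $A$ of order $n$, the least order $m(A)$ of a negative principal minor of a principal pivot transform satisfies $4 \le m(A) \le n-3$, which settles $n \le 6$. Miri and Effati then proved the conjecture for all $n$, using degree theory and an analysis of strongly degenerate complementary cones.

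We give a short, self-contained proof for all $n$ that needs neither tool. Integrating one function over the complementary cones shows that, for a fully semimonotone $\Qzero$-matrix, a weighted sum of the absolute values of the principal minors is zero. From a negative minor we obtain a principal submatrix in the same class for which all the weights can be made positive, a contradiction. Apart from calculus and linear algebra, the proof uses only Ville's theorem of the alternative.
\end{abstract}

\maketitle

\section{Introduction}

Let $A \in \R^{n\times n}$ and $q \in \R^n$, where $n \ge 1$. A \emph{solution} of the linear complementarity problem $\LCP(q,A)$ is a pair $(z,w)$ with
\[
  w = Az+q, \qquad z \ge 0, \qquad w \ge 0, \qquad z^Tw = 0.
\]
The problem is \emph{feasible} if the first three conditions can be met. Four matrix classes concern us (see \cite{CPS2009}):
\begin{itemize}
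  \item $\Pzero$ consists of the matrices with no negative principal minor;
  \item $\Ezero$, the \emph{semimonotone} class, consists of the $A$ for which no nonzero $z \ge 0$ has $(Az)_i<0$ for all $i \in \supp z$;
  \item $\Ezerof$, the \emph{fully semimonotone} class, consists of the matrices whose principal pivot transforms all lie in $\Ezero$;
  \item $\Qzero$ consists of the $A$ for which every feasible $\LCP(q,A)$ has a solution.
\end{itemize}
To define the transforms, write $[n]=\{1,\dots,n\}$ and $\bar\beta=[n]\setminus\beta$. If $\det A_{\beta\beta}\ne0$, then in the variables $u=(w_\beta,z_{\bar\beta})$ and $v=(z_\beta,w_{\bar\beta})$ the system $w=Az+q$ is equivalent to
\begin{equation}\label{eq:ppt}
  v=A^\beta u+q^\beta,
  \qquad
  A^\beta=\begin{pmatrix}
    A_{\beta\beta}^{-1} & -A_{\beta\beta}^{-1}A_{\beta\bar\beta}\\
    A_{\bar\beta\beta}A_{\beta\beta}^{-1} & A_{\bar\beta\bar\beta}-A_{\bar\beta\beta}A_{\beta\beta}^{-1}A_{\beta\bar\beta}
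  \end{pmatrix},
\end{equation}
where $q^\beta$ depends only on $A$, $q$ and $\beta$. The matrix $A^\beta$ is the \emph{principal pivot transform} (PPT) of $A$ at $\beta$. By convention $\det A_{\emptyset\emptyset}=1$ and $A^\emptyset=A$.

The inclusion $\Pzero\subseteq\Ezerof$ is classical. Stone \cite{Stone1981} (see also \cite{CS1983}) proposed that its converse holds within $\Qzero$.

\medskip
\noindent\textbf{Stone's Conjecture (1981).} $\Ezerof\cap\Qzero\subseteq\Pzero$.
\medskip

Murthy and Parthasarathy \cite{MP1995} proved this for $n\le4$, and Biswas and Murthy \cite{BM1997} announced the case $n=5$. Results under additional hypotheses appear in \cite{MP1995,MP1998,MND2001,MPS2013}. Cao \cite{Cao2026} attached to a counterexample $A$ the least order $m(A)$ of a negative principal minor of a PPT of $A$. A reduction to signed cycles and a case analysis gave $4\le m(A)\le n-3$, and hence the conjecture for $n\le6$.

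The full conjecture was then proved by Miri and Effati \cite{ME2026}. They consider the complementary cones of dimension $n-1$ that are strongly degenerate, meaning that a nontrivial nonnegative combination of the generators is zero. They show that these cones lie on the boundary of the set of feasible $q$, by pivoting to a strictly triangular block and running an induction that starts from a theorem of \cite{MP1995}. They conclude with two topological results from \cite{CPS2009}: connectedness survives the removal of sets of codimension two, and the LCP degree is constant on each component of the complement of the strongly degenerate cones. The purpose of this paper is to give a simpler proof of their theorem, and with it of Cao's.

\subsection{Main Results}

The proof rests on two independent statements. The first puts a counterexample in a convenient form.

\begin{theorem}[Sign-Reversal Reduction]\label{thm:reduction}
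If $A\in(\Ezerof\cap\Qzero)\setminus\Pzero$, then there are a nonempty principal submatrix $M\in\Ezerof\cap\Qzero$ of $A$ and a real vector $y$ such that $y_i\,(M^Ty)_i<0$ for every index $i$ of $M$.
\end{theorem}

The second is an identity in which the principal minors appear without their signs.

\begin{theorem}[Unsigned Minor Identity]\label{thm:identity}
If $M\in\Ezerof\cap\Qzero$ has order $n\ge1$, then for every $y\in\R^n$,
\begin{equation}\label{eq:identity}
  \sum_{\alpha\subseteq[n]}|\det M_{\alpha\alpha}|\,\prod_{i\in\alpha}y_i\,\prod_{i\notin\alpha}(-M^Ty)_i=0.
\end{equation}
\end{theorem}

For the vector $y$ of Theorem~\ref{thm:reduction}, the terms of \eqref{eq:identity} cannot cancel. This gives the theorem of Miri and Effati.

\begin{theorem}[Stone's Conjecture]\label{thm:stone}
For every $n\ge1$, each $n\times n$ matrix in $\Ezerof\cap\Qzero$ lies in $\Pzero$.
\end{theorem}

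Theorem~\ref{thm:stone} contains the main results of \cite{Cao2026}. It includes the case $n\le6$, and it excludes every value of $m(A)$, not only those outside the range $4\le m(A)\le n-3$.

Our proof shares with \cite{ME2026} the classical fact that the complementary cones tile the set of feasible $q$. We integrate over this tiling. Degenerate cones have measure zero and so drop out, and we never need to know which cones are adjacent.

Several ingredients are borrowed, although we prove them here. The use of sign-reversed vectors to detect negative minors is due to Fiedler and Pt\'ak \cite{FP1966}. The tiling comes from Eaves \cite{Eaves1971} and Cottle and Stone \cite{CS1983}. Behind \eqref{eq:identity} is the fact that the exponential valuation of Lawrence \cite{Lawrence1991} and of Pukhlikov and Khovanskii \cite{PK1993} vanishes on cones containing a line. Our contribution is to apply that fact to complementary cones and to evaluate the result at a sign-reversed vector.

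\section{Preliminaries and Sign-Reversal Reduction}

We begin with a condition under which a principal submatrix stays in the class.

\begin{lemma}\label{lem:block}
Let $A\in\Ezerof\cap\Qzero$, and let $\alpha\ne\emptyset$ satisfy $A_{\alpha\bar\alpha}=0$. Then $A_{\alpha\alpha}\in\Ezerof\cap\Qzero$.
\end{lemma}

\begin{proof}
Put $M=A_{\alpha\alpha}$. By \eqref{eq:ppt}, each PPT $M^\beta$ is a principal submatrix of $A^\beta$. Semimonotonicity passes to principal submatrices (extend vectors by zeros), so $M\in\Ezerof$.

Suppose that $x\ge0$ and $Mx+p\ge0$. Set $q_\alpha=p$ and $q_{\bar\alpha}=-A_{\bar\alpha\alpha}x$. The vector $(x,0)$ is feasible for $\LCP(q,A)$, so this problem has a solution $(z,w)$. Since $A_{\alpha\bar\alpha}=0$, the pair $(z_\alpha,w_\alpha)$ solves $\LCP(p,M)$. Thus $M\in\Qzero$.
\end{proof}

The one result we quote is the following form of Farkas' lemma.

\begin{proposition}[{Ville's Theorem; see \cite[Section~2.7]{CPS2009}}]\label{prop:ville}
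For a real matrix $B$, either some nonzero $z\ge0$ satisfies $Bz\ge0$, or some $u\ge0$ makes every entry of $B^Tu$ negative.
\end{proposition}

It has a well-known consequence \cite[Section~3.9]{CPS2009}, whose proof we include for completeness.

\begin{lemma}\label{lem:S0}
If $M\in\Ezero$, then $Mz\ge0$ for some nonzero $z\ge0$.
\end{lemma}

\begin{proof}
Otherwise Proposition~\ref{prop:ville} gives a nonzero $u\ge0$ such that $M^Tu$ is negative on $\alpha=\supp u$. Choose such a $u$ with $\alpha$ minimal. As $M\in\Ezero$, no $x\ge0$ has $M_{\alpha\alpha}x<0$. Proposition~\ref{prop:ville} for $B=(M_{\alpha\alpha})^T$ therefore gives a nonzero $v\ge0$, supported in $\alpha$, with $(M^Tv)_\alpha\ge0$. Take the largest $t>0$ with $u'=u-tv\ge0$. Then $(M^Tu')_\alpha<0$, so $u'\ne0$. But $\supp u'\subsetneq\alpha$, contrary to minimality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
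Call a nonzero $y\in\R^n$ \emph{reversed} if $y_i(A^Ty)_i<0$ for all $i\in\supp y$. Such vectors exist. Indeed, $\det A_{\gamma\gamma}<0$ for some $\gamma$, so $(A_{\gamma\gamma})^T$ has a negative real eigenvalue. A real eigenvector for it, extended by zeros, is reversed.

Choose a reversed $y$ whose support $\alpha$ is maximal. Suppose that $A_{ij}\ne0$ for some $i\in\alpha$ and $j\notin\alpha$. After a small change of $y_i$, the vector $y$ is still reversed with support $\alpha$, and $(A^Ty)_j\ne0$. If $\delta\ne0$ is small and has the sign opposite to $(A^Ty)_j$, then $y+\delta e_j$ is reversed with support $\alpha\cup\{j\}$. This contradicts maximality.

Hence $A_{\alpha\bar\alpha}=0$, and $M=A_{\alpha\alpha}$ lies in $\Ezerof\cap\Qzero$ by Lemma~\ref{lem:block}. Since $M^Ty_\alpha=(A^Ty)_\alpha$, the vector $y_\alpha$ has the required property.
\end{proof}

\section{Complementary Cones and the Unsigned Minor Identity}

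In this section $M\in\Ezerof\cap\Qzero$ has order $n$. Let $e_1,\dots,e_n$ be the standard basis and put $b_i=-Me_i$. The vectors $q$ for which $\LCP(q,M)$ is feasible form the convex polyhedral cone
\[
  K=\{w-Mz : w\ge0,\ z\ge0\}.
\]
For $\alpha\subseteq[n]$, the \emph{complementary cone} $C_\alpha\subseteq K$ is generated by the $b_i$ with $i\in\alpha$ and the $e_i$ with $i\notin\alpha$. The determinant of these $n$ generators is $\pm\det M_{\alpha\alpha}$. We call $C_\alpha$ \emph{full} if this determinant is nonzero.

\begin{lemma}[Tiling and an Invariant Direction]\label{lem:tiling}
With this notation:
\begin{enumerate}
  \item the cones $C_\alpha$ cover $K$, and full cones with distinct index sets have disjoint interiors;
  \item $K+\R b_j=K$ for some $j\in[n]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $q\in K$, then $\LCP(q,M)$ has a solution $(z,w)$ because $M\in\Qzero$, and $q=w-Mz\in C_{\supp z}$.

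Now let $q$ be interior to a full cone $C_\alpha$. Then $\LCP(q,M)$ has a solution with $\supp z=\alpha$ and $\supp w=\bar\alpha$. In the pivoted system $v=M^\alpha u+q^\alpha$ this solution has $u=0$ and $v>0$, so $q^\alpha>0$. For an arbitrary solution, $u_i>0$ implies $v_i=0$ and hence $(M^\alpha u)_i=-q^\alpha_i<0$. Since $M^\alpha\in\Ezero$, this forces $u=0$ and $v=q^\alpha$. The solution is therefore unique, and $q$ determines $\alpha=\supp z$.

(2) Take $z$ from Lemma~\ref{lem:S0}, scaled so that $z_j=1$ for some $j$. Then $-b_j=Mz-M(z-e_j)\in K$. Also $b_j\in K$, and $K$ is a convex cone.
\end{proof}

Write $\partial_c=\sum_i c_i\,\partial/\partial q_i$ for the derivative along a vector $c$. If $C$ is the cone generated by $c_1,\dots,c_n\in\R^n$, and $h$ is a smooth function of compact support, then
\begin{equation}\label{eq:ftc}
  \int_C\partial_{c_1}\cdots\partial_{c_n}h\,dq=(-1)^n\,|\det(c_1,\dots,c_n)|\,h(0).
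\end{equation}
For independent $c_i$, substitute $q=\sum_i t_ic_i$ and apply the fundamental theorem of calculus in each $t_i\in[0,\infty)$. For dependent $c_i$, both sides are zero. Formula \eqref{eq:ftc} is familiar from the theory of multivariate truncated powers \cite{BHR1993}.

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
Let $F(y)$ be the left side of \eqref{eq:identity}, and take $j$ from Lemma~\ref{lem:tiling}(2). If $b_j=0$, every term of $F$ vanishes: the minor is zero when $j\in\alpha$, and the factor $(-M^Ty)_j$ is zero when $j\notin\alpha$. So assume $b_j\ne0$.

Fix $y$, and choose a smooth function $\varphi$ of compact support with $\varphi(q)=\exp(y^Tq)$ near $q=0$. Put
\[
  \psi=\partial_{b_j}\Bigl(\prod_{i=1}^n\partial_{e_i}\partial_{b_i}\Bigr)\varphi .
\]
We compute $\int_K\psi$ in two ways.

First, $\psi$ is the derivative along $b_j$ of a function of compact support, so its integral over any line parallel to $b_j$ is zero. The cone $K$ is a union of such lines. By Fubini's theorem, $\int_K\psi=0$.

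Second, apply \eqref{eq:ftc} to $C_\alpha$. The derivatives commute, and the $n$ derivatives along the generators of $C_\alpha$ are used up in the integration. Near $0$, each remaining derivative $\partial_c$ multiplies $\varphi$ by $y^Tc$. Hence
\[
  \int_{C_\alpha}\psi=(-1)^n\,(y^Tb_j)\,|\det M_{\alpha\alpha}|\prod_{i\in\alpha}y^Te_i\prod_{i\notin\alpha}y^Tb_i .
\]
By Lemma~\ref{lem:tiling}(1), the $C_\alpha$ cover $K$ and overlap only in sets of measure zero. Since $y^Tb_i=(-M^Ty)_i$, summing over $\alpha$ gives $\int_K\psi=(-1)^n(y^Tb_j)F(y)$.

Thus $F(y)=0$ whenever $y^Tb_j\ne0$, and by continuity for all $y$.
\end{proof}

\section{Elimination of All Counterexamples}

\begin{proof}[Proof of Theorem~\ref{thm:stone}]
Suppose that $A\in(\Ezerof\cap\Qzero)\setminus\Pzero$, and take $M$ and $y$ from Theorem~\ref{thm:reduction}. Every $y_i$ is nonzero, and every $t_i=-(M^Ty)_i/y_i$ is positive. Dividing \eqref{eq:identity} by $\prod_iy_i$ gives
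\[
  \sum_\alpha|\det M_{\alpha\alpha}|\prod_{i\notin\alpha}t_i=0 .
\]
All terms are nonnegative and the term with $\alpha=\emptyset$ is positive, a contradiction.
\end{proof}

\begin{remark}[Where the Absolute Values Come From]
With $\det M_{\alpha\alpha}$ in place of $|\det M_{\alpha\alpha}|$, identity \eqref{eq:identity} holds for every square matrix. Its left side is then the determinant of $\diag(y)M-\diag(M^Ty)$, a matrix whose rows sum to the zero vector. The hypotheses $\Qzero$ and $\Ezerof$ say that almost every point of $K$ is covered at least once and at most once, respectively. The cones can then be counted by volume, without regard to orientation, and this produces the absolute values. Neither hypothesis can be dropped. The left side of \eqref{eq:identity} is $2y_1y_2$ for $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)\in\Ezerof\setminus\Qzero$, and it is $2y_1$ for $(-1)\in\Qzero\setminus\Ezerof$.
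\end{remark}

\begin{thebibliography}{99}

\bibitem{BM1997}
A.~K.~Biswas and G.~S.~R.~Murthy,
\emph{A chain condition for $Q_0$-matrices},
in \emph{Game Theoretical Applications to Economics and Operations Research},
Kluwer, Dordrecht, 1997, pp.~149--152.

\bibitem{BHR1993}
C.~de~Boor, K.~H\"ollig, and S.~Riemenschneider,
\emph{Box Splines},
Applied Mathematical Sciences, Vol.~98, Springer, New York, 1993.

\bibitem{Cao2026}
S.~Cao,
\emph{On Stone's conjecture for fully semimonotone $Q_0$-matrices: signed Hamiltonian cycles, support restrictions, and the bound $m(A)\le n-3$},
preprint, arXiv:2611.38511.

\bibitem{CPS2009}
R.~W.~Cottle, J.-S.~Pang, and R.~E.~Stone,
\emph{The Linear Complementarity Problem},
Classics in Applied Mathematics, Vol.~60, SIAM, Philadelphia, 2009.

\bibitem{CS1983}
R.~W.~Cottle and R.~E.~Stone,
\emph{On the uniqueness of solutions to linear complementarity problems},
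Math.\ Program.\ \textbf{27} (1983), 191--213.

\bibitem{Eaves1971}
B.~C.~Eaves,
\emph{The linear complementarity problem},
Management Sci.\ \textbf{17} (1971), 612--634.

\bibitem{FP1966}
M.~Fiedler and V.~Pt\'ak,
\emph{Some generalizations of positive definiteness and monotonicity},
Numer.\ Math.\ \textbf{9} (1966), 163--172.

\bibitem{Lawrence1991}
J.~Lawrence,
\emph{Rational-function-valued valuations on polyhedra},
in \emph{Discrete and Computational Geometry},
DIMACS Ser.\ Discrete Math.\ Theoret.\ Comput.\ Sci., Vol.~6, Amer.\ Math.\ Soc., Providence, 1991, pp.~199--208.

\bibitem{ME2026}
S.~M.~Miri and S.~Effati,
\emph{A proof of Stone's conjecture on fully semimonotone matrices},
preprint, arXiv:2612.48030.

\bibitem{MND2001}
S.~R.~Mohan, S.~K.~Neogy, and A.~K.~Das,
\emph{On the classes of fully copositive and fully semimonotone matrices},
Linear Algebra Appl.\ \textbf{323} (2001), 87--97.

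\bibitem{MP1995}
G.~S.~R.~Murthy and T.~Parthasarathy,
\emph{Some properties of fully semimonotone, $Q_0$-matrices},
SIAM J.\ Matrix Anal.\ Appl.\ \textbf{16} (1995), 1268--1286.

\bibitem{MP1998}
G.~S.~R.~Murthy and T.~Parthasarathy,
\emph{Fully copositive matrices},
Math.\ Program.\ \textbf{82} (1998), 401--411.

\bibitem{MPS2013}
G.~S.~R.~Murthy, T.~Parthasarathy, and R.~Sridhar,
\emph{On fully semimonotone matrices},
Int.\ Game Theory Rev.\ \textbf{15} (2013), 1340036.

\bibitem{PK1993}
A.~V.~Pukhlikov and A.~G.~Khovanskii,
\emph{The Riemann--Roch theorem for integrals and sums of quasipolynomials on virtual polytopes},
St.\ Petersburg Math.\ J.\ \textbf{4} (1993), 789--812.

\bibitem{Stone1981}
R.~E.~Stone,
\emph{Geometric Aspects of the Linear Complementarity Problem},
Ph.D.\ thesis, Department of Operations Research, Stanford University, 1981.

\end{thebibliography}
\end{document}
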